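# Short relations among block-Hankel cumulant tensors and the cumulant order needed for blind system identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—The order-$d$ output cumulant of a convolutive mixture of independent i.i.d. inputs is a sum of Hankel-structured tensors, one per input. We determine how few such tensors can be linearly dependent, and which filters are responsible. The filters are assumed to decay exponentially and to be distinct up to scaling and delay, and $d\ge3$. Every relation then has at least $d$ terms. In a relation with at most $2d-3$ terms, either the suitably delayed filters span a two-dimensional space, or they are translates of one Jacobi theta function up to a common factor. The latter case includes sampled Gaussian pulses and, as a limit, two-tap filters. Consequently, the cumulant of order $2R+1$ identifies every such system with $R$ inputs whose cumulants of that order are nonzero, whereas all orders up to $2R$ together may fail. Outside two explicit kinds of families, order $R+2$ suffices. For two inputs and finite impulse responses, we obtain a necessary and sufficient condition for uniqueness at order four.**

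***Index Terms*—blind system identification, block-Hankel structure, higher-order statistics, uniqueness, theta functions.**

## I. Introduction

Higher-order statistics are used in blind system identification (BSI) because second-order statistics are ambiguous: the filters $2+z$ and $1+2z$ have the same autocorrelation. For one input, higher-order cumulants remove this ambiguity [1], [2]. For several inputs, they lead to a tensor decomposition with block-Hankel factors. Van Eeghem, Sørensen and De Lathauwer [3] proved that the fourth-order decomposition of a finite impulse response (FIR) system is unique when three structured matrices have full column rank. Other sufficient conditions appear in [4]–[6].

These results do not say what an ambiguity looks like when it occurs. We ask: *what are the smallest sets of filters whose Hankel-structured tensors are linearly dependent?*

For real instantaneous mixtures the answer is classical. The $d$th tensor powers of $d+1$ pairwise non-collinear vectors are independent, and a dependent set of at most $2d+1$ contains $d+2$ vectors from one plane [7]. In particular, order $2R-1$ identifies any $R$ pairwise non-collinear mixing vectors. Memory changes this. Writing $\mathcal T_4(h)$ for the fourth-order tensor of a filter $h$, we have
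$$4\,\mathcal T_4(2+z)+\mathcal T_4(1+3z)=4\,\mathcal T_4(1+2z)+\mathcal T_4(3+z). \tag{1}$$
Indeed, the nonzero entries of $\mathcal T_4(a+bz)$ are $a^4+b^4$, $a^3b$, $a^2b^2$ and $ab^3$, and both sides give $150,35,25,35$.

Our first contribution is a structure theorem for all relations with at most $2d-3$ terms among exponentially decaying filters, with an exact description of the shortest ones. It shows that (1) is a degenerate theta function identity, and that every relation shorter than the instantaneous minimum $d+2$ comes from theta functions.

Our second contribution is a deterministic uniqueness condition for $R\le d-2$ inputs. It allows any number of outputs, common zeros, and unknown, unequal or infinite filter lengths. The range $R\le d-2$ is optimal for even $d$. At order four it settles the two-input FIR problem. For more inputs at that order, rank conditions such as those of [3] are still needed.

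Several ingredients have precedents. For FIR filters, the lower bound of $d$ terms can also be derived from cumulants at extreme lags, a device that goes back to [2]. The theta identities are classical [8], and three-term functional equations of addition type are known to lead to elliptic functions [9], [10]. Lemma III.3 is a periodic version of that fact, for which we give a direct proof. Our growth argument is inspired by the Hilbert function arguments behind [7] and by inverse theorems for products of codes [11]. What is new, to our knowledge, is the structure theorem for every order and its consequences for identifiability.

Section II describes the model, Section III contains the results, and Section IV shows that they are sharp.

### A. Notation

The unit circle is $\mathbb T$. "Almost all" means all but finitely many points of $\mathbb T$. A *monomial* is a function $cz^k$ with $c\ne0$ and $k\in\mathbb Z$. The entrywise product of vectors is $\mathbf a\cdot\mathbf b$ and the outer product is $\mathbf a\circ\mathbf b$.

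A *filter* is a nonzero series $\mathbf h(z)=\sum_{l\in\mathbb Z}\mathbf h[l]z^l$ whose coefficients $\mathbf h[l]\in\mathbb C^M$ decay exponentially in $|l|$. Equivalently, $\mathbf h$ is holomorphic near $\mathbb T$. This includes all FIR and stable rational filters. The filter $\mathbf h^*$ has the conjugate coefficients. Two filters are *equivalent* if one is a monomial times the other.

### B. Theta functions

For $|q|<1$, let
$$\theta_q(x)=\sum_{n\in\mathbb Z}q^{n(n-1)/2}x^n,\qquad \theta_0(x)=1+x .$$
For $q=0$ we read $q^{\mathbb Z}$ as $\{1\}$. We use the following classical facts [8, Chs. 20–21].

**(T1)** The zeros of $\theta_q$ in $\mathbb C\setminus\{0\}$ are simple and form the set $-q^{\mathbb Z}$. If $q\neq0$, then $\theta_q(qx)=x^{-1}\theta_q(x)$.

**(T2)** For $q,c\ne0$, the holomorphic solutions on $\mathbb C\setminus\{0\}$ of $\Phi(qx)=c^{-1}x^{-d}\Phi(x)$ form a space of dimension $d$. They are the constant multiples of the products $\prod_{j=1}^d\theta_q(xy_j)$ with $\prod_j y_j=c$.

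**(T3)** The nonconstant solutions of $u'^2=4u^3-g_2u-g_3$ are the translates of a function $\wp=-(\log\sigma)''$. Here $\sigma$ is entire, its zeros are simple and form a discrete subgroup $\Lambda\subset\mathbb C$, and $\wp$ is $\Lambda$-periodic. The cubic has a multiple root only if $\Lambda$ has rank less than two. If $\Lambda=(2\pi/m)\mathbb Z$, the multiple root is $-m^2/12$ and
$$\wp(t)=\tfrac{m^2}{4}\sin^{-2}(mt/2)-\tfrac{m^2}{12}.$$

## II. Blind System Identification

Consider the system
$$\mathbf y[n]=\sum_{r=1}^R\sum_{l}\mathbf h_r[l]\,s_r[n-l]+\mathbf v[n].$$
The inputs are mutually independent i.i.d. sequences with finite moments of order $d\ge3$. The noise is Gaussian and independent of them.

Fix a pattern of $p$ unconjugated and $d-p$ conjugated modes. For a filter $\mathbf h$, let $\mathbf f_j=\mathbf h$ or $\mathbf f_j=\mathbf h^*$ according to this pattern, and define
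$$\mathcal T_d(\mathbf h)[l_2,\dots,l_d]=\sum_l\mathbf f_1[l]\circ\mathbf f_2[l+l_2]\circ\cdots\circ\mathbf f_d[l+l_d].$$
The spatio-temporal output cumulant is
$$\mathcal T=\sum_{r=1}^R\gamma_r\,\mathcal T_d(\mathbf h_r), \tag{2}$$
where $\gamma_r$ is the corresponding cumulant of $s_r$. The decomposition in [3] is the FIR case with $d=4$ and $p=2$. The Fourier transform of $\mathcal T_d(\mathbf h)$ in the lags is
$$\mathbf f_1(z_1)\circ\cdots\circ\mathbf f_d(z_d),\qquad z_j\in\mathbb T,\quad z_1\cdots z_d=1. \tag{3}$$

Equivalent filters give proportional tensors. We therefore assume throughout that the filters in (2) are pairwise inequivalent and that all $\gamma_r\ne0$. We call (2) *unique* if every decomposition of $\mathcal T$ with at most $R$ terms has the same terms up to order. The competing filters need not be FIR, and their weights may be complex. Uniqueness implies that the Hankel constrained rank of [3] equals $R$.

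Two kinds of families will occur.

**Definition II.1.** A set of filters *lies in a pencil* if its members are equivalent to elements of one two-dimensional complex vector space. It *lies in a theta family* if its members are equivalent to
$$\mathbf g(z)\,\theta_q(\alpha_rz^m) \tag{4}$$
for a common filter $\mathbf g$, integer $m\ge1$ and $|q|<1$. We require $\alpha_r\neq0$ if $q\ne0$.

By (T1), two filters (4) are equivalent exactly when $\alpha_r\in\alpha_{r'}q^{\mathbb Z}$. If two inequivalent members are FIR or rational, their ratio has finitely many zeros. Then $q=0$, and (4) becomes $\mathbf g(z)(1+\alpha_rz^m)$.

## III. Identifiability Conditions for BSI

We first study how the ranks of frequency-domain unfoldings grow when a mode is added. We then describe the short relations and deduce the uniqueness condition.

### A. Growth of ranks

Let $\mathcal O$ be the ring of functions holomorphic near $\mathbb T$. By a *module* we mean an $\mathcal O$-submodule $\mathsf A\subset\mathcal O^N$. Put $\mathsf A(z)=\{\mathbf a(z):\mathbf a\in\mathsf A\}$. The rank $\operatorname{rk}\mathsf A$ is the largest dimension of $\mathsf A(z)$, and it is attained for almost all $z$. The module has *full support* if no coordinate vanishes on all of it. Its restriction to a set $S$ of indices is $\mathsf A|_S$.

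A *circuit* is a minimal set $S$ with $\operatorname{rk}\mathsf A|_S<|S|$. It has a *circuit vector* $\mathbf n\in\mathcal O^S$ with $\sum_{r\in S}n_ra_r=0$ for all $\mathbf a\in\mathsf A$. This vector has no identically zero entry and is unique up to a meromorphic factor. An index $r$ is *isolated* if it lies in no circuit. Equivalently, $\mathsf A(z)$ contains the $r$th unit vector for almost all $z$.

The *product* $\mathsf{AB}$ is generated by the functions $s\mapsto\mathbf a(x)\cdot\mathbf b(s/x)$ with $x\in\mathbb T$. Thus
$$(\mathsf{AB})(s)=\operatorname{span}\{\mathbf a(x)\cdot\mathbf b(y):\ \mathbf a\in\mathsf A,\ \mathbf b\in\mathsf B,\ xy=s\}.$$
Only these subspaces matter below, so we may treat the product as commutative and associative. It commutes with restriction and preserves full support.

**Lemma III.1.** *If $\mathsf B$ has full support, then $\operatorname{rk}\mathsf{AB}\ge\operatorname{rk}\mathsf A$. In case of equality, $\mathsf A$ and $\mathsf{AB}$ have the same circuits, and for any $r,r'$ in a common circuit there is a monomial $\beta$ with $b_r=\beta b_{r'}$ for all $\mathbf b\in\mathsf B$.*

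*Proof.* Take $\mathbf b\in\mathsf B$ with no identically zero entry. Such vectors span $\mathsf B$. The inclusion $\mathsf A(x)\cdot\mathbf b(y)\subset(\mathsf{AB})(xy)$ gives the inequality.

If the ranks agree, the inclusion is an equality whenever $x$, $y$ and $xy$ avoid a finite set. The circuits then agree, and corresponding circuit vectors $\mathbf n$ of $\mathsf A$ and $\tilde{\mathbf n}$ of $\mathsf{AB}$ satisfy $\tilde{\mathbf n}(xy)\cdot\mathbf b(y)\propto\mathbf n(x)$. With $\mu=\tilde n_r/\tilde n_{r'}$, $\nu=n_r/n_{r'}$ and $\beta=b_r/b_{r'}$, this reads
$$\mu(xy)\beta(y)=\nu(x).$$
Logarithmic differentiation in $x$ shows that $z\mu'/\mu$ and $z\nu'/\nu$ equal the same constant. It is an integer because $\mu$ is single-valued on $\mathbb T$. Hence $\beta$ is a monomial determined by $\mu$ and $\nu$ alone. □

Let $\mathbf h_1,\dots,\mathbf h_N$ be pairwise inequivalent filters. Let $\mathsf H$ and $\mathsf H^*$ be generated by the rows of $[\mathbf h_1\cdots\mathbf h_N]$ and $[\mathbf h_1^*\cdots\mathbf h_N^*]$. For $\mathsf F\in\{\mathsf H,\mathsf H^*\}$, Lemma III.1 gives
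$$\mathsf A\text{ has full support and }\operatorname{rk}\mathsf A<N\quad\Longrightarrow\quad\operatorname{rk}\mathsf{AF}>\operatorname{rk}\mathsf A. \tag{5}$$
The same holds on every subset of the indices.

**Lemma III.2.** *Let $\mathsf N$ be generated by one vector $\mathbf n$. If $\operatorname{rk}\mathsf{NF}\le2$, then $\operatorname{rk}\mathsf{NFF}\le3$.*

*Proof.* Choose $x_1,x_2\in\mathbb T$ and $\mathbf v_i\in\mathsf F(x_i)$ such that the vectors $\mathbf v_i\cdot\mathbf n(s/x_i)$ span $(\mathsf{NF})(s)$ for almost all $s$. Apply this twice to $\mathbf f(x)\cdot\tilde{\mathbf f}(y)\cdot\mathbf n(s/(xy))$, first to eliminate $x$ and then to eliminate $y$. For almost all $s$, this vector lies in the span of
$$\mathbf v_i\cdot\mathbf v_j\cdot\mathbf n\bigl(s/(x_ix_j)\bigr),\qquad 1\le i\le j\le2,$$
for almost all $y$, and hence for all $y$ by continuity. □

**Lemma III.3.** *If $N\ge3$ and $\operatorname{rk}\mathsf{HH}\le2$, then the filters lie in a theta family.*

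*Proof.* By (5), $\operatorname{rk}\mathsf H=1$. Take a nonzero row $(h_1,\dots,h_N)$ of $[\mathbf h_1\cdots\mathbf h_N]$. No entry vanishes identically, and $\mathbf h_r=(h_r/h_1)\mathbf h_1$. Write $\psi_r(t)=h_r(e^{it})$ and $u_r=-(\log\psi_r)''$. The $u_r$ are distinct, since otherwise some ratio $\psi_r/\psi_{r'}$ would be a periodic exponential, that is, a monomial in $z$. We work on an interval where no $\psi_r$ vanishes and the values $u_r(t)$ are distinct.

For fixed $t$ and varying small $\epsilon$, the vectors with entries
$$\frac{\psi_r(t+\epsilon)\psi_r(t-\epsilon)}{\psi_r(t)^2}
=\exp\Bigl(-u_r\epsilon^2-\frac{u_r''}{12}\epsilon^4-\frac{u_r''''}{360}\epsilon^6-\cdots\Bigr)$$
span a space of dimension at most two. It contains $(1)_r$ and $(u_r)_r$. Every Taylor coefficient is therefore an affine function of $u_r$, with coefficients analytic in $t$ and independent of $r$.

The coefficient of $\epsilon^4$ gives $u_r''=6u_r^2+Au_r+B$. Multiplying all $\psi_r$ locally by a common factor adds an arbitrary analytic function to all $u_r$. It changes neither their ratios nor the property just obtained. Adding $A/12$ and renaming $B$, we may assume
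$$u_r''=6u_r^2+B. \tag{6}$$
The coefficient of $\epsilon^6$ is $-u_r''''/360+u_ru_r''/12-u_r^3/6$. By (6), it equals $-(u_r'^2-4u_r^3)/30$ plus an affine function of $u_r$. Hence
$$u_r'^2=4u_r^3+Cu_r+E. \tag{7}$$
Differentiating (7) and using (6) gives $(2B-C)u_r'=C'u_r+E'$.

If $2B-C$ were nonzero on a subinterval, then $u_r'$, and hence $u_r''$, would be affine in $u_r$. This contradicts (6), because there are at least three distinct values $u_r$. So $C=2B$ and $C'=E'=0$. By (T3), each $u_r$ is either a translate $\wp(t-a_r)$ or a constant. By (6) and (7), a constant must be the multiple root of the cubic, so at most one $u_r$ is constant.

Say $u_1,u_2$ are nonconstant. Then $a_1-a_2\notin\Lambda$ and
$$\psi_1(t)/\psi_2(t)=c\,e^{\lambda t}\,\sigma(t-a_1)/\sigma(t-a_2).$$
By analytic continuation the right side is $2\pi$-periodic. So is its zero set $a_1+\Lambda$, which gives $\Lambda\cap\mathbb R=(2\pi/m)\mathbb Z$ for some integer $m\geq1$. The image of $\Lambda$ under $t\mapsto e^{imt}$ is then $q^{\mathbb Z}$ for some $|q|<1$. With $\alpha_r=-e^{-ima_r}$,
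$$u_r(t)=-\frac{d^2}{dt^2}\log\theta_q(\alpha_re^{imt})+e_0 ,$$
where $e_0$ does not depend on $r$. For $q\ne0$, this holds because the difference is an elliptic function without poles. For $q=0$, it follows from (T3) with $e_0=-m^2/12$, and $\alpha_r=0$ accounts for the constant solution.

The functions $h_r(z)/\theta_q(\alpha_rz^m)$ thus have the same second logarithmic derivative in $t$, so their ratios are monomials. Finally, $\mathbf g=\mathbf h_1/\theta_q(\alpha_1z^m)$ has no poles on $\mathbb T$, because $\theta_q(\alpha_1z^m)$ and $\theta_q(\alpha_2z^m)$ have no common zero. □

### B. Short relations

**Theorem III.4.** *Let $d\ge3$ and let $\mathbf h_1,\dots,\mathbf h_N$ be pairwise inequivalent filters. Suppose that, for some conjugation pattern,*
$$\sum_{r=1}^N\gamma_r\mathcal T_d(\mathbf h_r)=0,\qquad\text{all }\gamma_r\ne0 .$$
*Then $N\ge d$. If $N\le2d-3$, then either the filters lie in a theta family, or $N\ge d+2$ and they lie in a pencil.*

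*Proof.* Let $\mathsf F_j\in\{\mathsf H,\mathsf H^*\}$ be the module of mode $j$. For a nonempty proper set $J$ of modes, let $\mathsf F_J=\prod_{j\in J}\mathsf F_j$. By (3), the spaces $\mathsf F_J(s)$ and $\mathsf F_{J^c}(1/s)$ are orthogonal for the nondegenerate form $\sum_r\gamma_ra_rb_r$. Since $\mathsf F_{J^c}$ has full support,
$$\operatorname{rk}\mathsf F_J+\operatorname{rk}\mathsf F_{J^c}\le N,\quad\text{and }\mathsf F_J\text{ has no isolated index}. \tag{8}$$
Order the modes so that every $\mathsf F_j$ equals $\mathsf F_1$ or $\mathsf F_2$, and put $w_a=\operatorname{rk}\mathsf F_1\cdots\mathsf F_a$. By (5) and (8),
$$1\le w_1<w_2<\dots<w_{d-1}<N. \tag{9}$$
This proves $N\ge d$. From now on, assume that $N\le 2d-3$ and that the filters do not lie in a theta family.

*Step 1: some rank increment equals one.* By Lemma III.3, $\mathsf{HH}$ has rank at least three, and by conjugation so does $\mathsf H^*\mathsf H^*$. If $d=3$, then $N=3$ and two modes are of the same kind, contradicting (8). Thus $N\ge d\ge4$.

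Suppose that $\operatorname{rk}\mathsf H^*\mathsf H\le2$. Then $\operatorname{rk}\mathsf H^*=1$ by (5). Let $\mathsf N$ be generated by a nonzero vector of $\mathsf H^*$. It has full support, and no ratio of two of its entries is a monomial. Lemma III.2 gives $\operatorname{rk}\mathsf{NHH}\le3<N$. Lemma III.1 then gives $\operatorname{rk}\mathsf{HH}\le2$, a contradiction.

Every product of two modes therefore has rank at least three. By (8) and (9),
$$d-1\le w_{d-2}\le N-3\le2d-6 .$$
In particular, $N\ge d+2$. Since $w_2\ge3$ and $2d-6<3+2(d-4)$, there is an $a$ with $2\le a\le d-3$ and $w_{a+1}=w_a+1$. Put
$$\mathsf F=\mathsf F_{a+1},\qquad\mathsf A=\mathsf F_1\cdots\mathsf F_a,\qquad\mathsf C=\mathsf{AF},\qquad w=\operatorname{rk}\mathsf C\ge4 .$$
By the chosen ordering, $\mathsf A=\mathsf{BF}$ for a product $\mathsf B$ of $a-1$ modes.

*Step 2: the circuits of $\mathsf C$ are exactly the sets of $w+1$ indices.* Let $S$ be a circuit of $\mathsf C$. By Lemma III.1 and (5), $\operatorname{rk}\mathsf A|_S<\operatorname{rk}\mathsf C|_S$. Let $\mathsf A_0$ and $\mathsf C_0$ be the submodules vanishing on $S$. Since $\operatorname{rk}\mathsf C=\operatorname{rk}\mathsf A+1$, we get $\operatorname{rk}\mathsf C_0\le\operatorname{rk}\mathsf A_0$.

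For almost all $s$, the space $\mathsf C_0(s)$ consists of all vectors of $\mathsf C(s)$ that vanish on $S$. It therefore contains $(\mathsf A_0\mathsf F)(s)$, and so $\operatorname{rk}\mathsf A_0\mathsf F\le\operatorname{rk}\mathsf A_0$. If $\mathsf A_0$ had a nonempty support $U$, then (5) applied on $U$ would force $\operatorname{rk}\mathsf A_0=|U|$. The indices in $U$ would be isolated for $\mathsf A$, contrary to (8). Hence $\mathsf A_0=\mathsf C_0=0$, which gives
$$|S|=w+1,\qquad\operatorname{rk}\mathsf A|_S=|S|-2. \tag{10}$$
Every set of $w+1$ indices contains a circuit, so it is one.

*Step 3: circuit vectors of $\mathsf C$ can be chosen with monomial entries.* Let $\mathbf n$ be the circuit vector of $S$. Put $\mathsf G=\mathsf F|_S$, and let $\mathsf N$ be generated by $\mathbf n(1/z)$. Since $\mathsf C=\mathsf{AF}=\mathsf{BFF}$,
$$(\mathsf{NG})(1/s)\perp\mathsf A(s)|_S,\qquad(\mathsf{NGG})(1/s)\perp\mathsf B(s)|_S$$
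for the form $\sum_r a_rb_r$. By (10) and Lemma III.2, $\operatorname{rk}\mathsf{NG}\le2$ and $\operatorname{rk}\mathsf{NGG}\le3$. Moreover, $\mathsf{NGG}$ has no isolated index, because $\mathsf B$ has full support. Lemma III.1 now shows, for every set $S$ of $w+1$ indices:

(∗) $\mathsf{FF}|_S$ has rank at most three. If its rank is three, it has no isolated index, and $n_r/n_{r'}$ is a monomial whenever $r,r'$ lie in a common circuit of $\mathsf{FF}|_S$.

By (5), $\mathsf{FF}$ has rank two on every pair of indices. Suppose it had rank two on $S$. Since $\operatorname{rk}\mathsf{FF}\ge3$, we could exchange one index of $S$ to obtain a set of rank three in which the new index is isolated. This contradicts (∗), so the rank on $S$ is three.

Partition $S$ into classes, placing $r,r'$ together when $n_r/n_{r'}$ is a monomial. Each circuit of $\mathsf{FF}|_S$ lies in one class, so the ranks of the classes add up to three. Each class contains a circuit, so it has rank at least two. There is therefore only one class, and we may take $n_r=c_rz^{k_r}$.

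For fixed $s$, the vectors $\bigl(c_r(sx)^{k_r}f_r(x)\bigr)_{r\in S}$, with $x\in\mathbb T$ and $\mathbf f\in\mathsf F$, lie in $(\mathsf{NG})(1/s)$. This space has dimension at most two. Assume $\mathsf F=\mathsf H$, the other case being conjugate. Then the filters $z^{k_r}\mathbf h_r$, $r\in S$, span a space of dimension two.

*Step 4: the delays are consistent.* Fix a set $I$ of $w$ indices and an index $i\in I$. For $r\notin I$, let $\mathbf n^{(r)}$ be the circuit vector of $I\cup\{r\}$, scaled to have $i$th entry one and extended by zeros. Its nonzero entries are monomials.

For distinct $r,r'\notin I$, the difference $\mathbf n^{(r)}-\mathbf n^{(r')}$ is a circuit vector of $(I\setminus\{i\})\cup\{r,r'\}$. Its $r$th entry is a monomial, so by Step 3 all its entries on that circuit are monomials. Hence $\mathbf n^{(r)}$ and $\mathbf n^{(r')}$ have the same exponents on $I$. The two-dimensional spaces obtained from the circuits $I\cup\{r\}$ thus share two independent filters, and they coincide. All $N$ filters lie in a pencil. □

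The shortest relations can be described exactly.

**Proposition III.5.** *Let $d\geq3$. The tensors of $d$ pairwise inequivalent filters are linearly dependent if and only if the filters lie in a theta family (4) and the following holds:*

- *if $p\in\{0,d\}$, then $(-1)^d\alpha_1\cdots\alpha_d\in q^{\mathbb Z}$;*
- *if $0<p<d$, then $q$ is real, $\alpha_r=\eta x_r$ with $x_r\in\mathbb R$ and $|\eta|=1$, and $(-1)^d\eta^{2p-d}x_1\cdots x_d\in q^{\mathbb Z}$.*

*Proof.* By Theorem III.4, a dependence involves all $d$ filters and forces (4). We may assume that the filters equal (4).

We first derive the reality conditions when $0<p<d$. By (9), $\operatorname{rk}\mathsf{HH}^*=2$. Take any three indices, labelled $1,2,3$. For fixed $s$, the vectors
$$\bigl(\theta_q(\alpha_rx)\,\theta_{q^*}(\alpha_r^*s/x)\bigr)_{r=1,2,3}$$
span at most two dimensions. By analytic continuation, this holds for all nonzero complex $x,s$.

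If $q=0$, the determinant with rows $(1+s|\alpha_r|^2,\alpha_r,\alpha_r^*)$ vanishes for all $s$. The three distinct points $\alpha_r$ therefore lie on a line, and also on a circle or line through the origin. Hence they lie on a line through the origin.

If $q\ne0$, cofactors give holomorphic functions $c_r$, none identically zero, with
$$\sum_{r=1}^3c_r(s)\,\theta_q(\alpha_rx)\,\theta_{q^*}(\alpha_r^*s/x)=0 .$$
Setting $x=-q^k/\alpha_1$ shows that the zero set of $c_2/c_3$ is $q^k(\alpha_1\alpha_3^*)^{-1}(q^*)^{\mathbb Z}$. This set cannot depend on $k$, so $q=q^*$.

Write $Z_{ij}=(\alpha_i\alpha_j^*)^{-1}q^{\mathbb Z}$. Then $c_2/c_3$ vanishes on $Z_{13}$. Similarly, the pole sets of $c_3/c_1$ and $c_1/c_2$ are $Z_{23}$ and $Z_{31}$. The three ratios have product one and $Z_{13}\ne Z_{23}$, so $Z_{13}=Z_{31}$. Comparing moduli gives $\alpha_1\alpha_3^*=\alpha_3\alpha_1^*$, as required.

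It remains to decide dependence under the reality conditions. For $p=d$, put $\eta=1$ and $x_r=\alpha_r$. The case $p=0$ is conjugate. Up to a common factor that is not identically zero, the transform (3) of $\mathcal T_d(\mathbf h_r)$ is $\Phi(x_r)$, where
$$\Phi(x)=\prod_{j=1}^d\theta_q(xy_j),\qquad y_j=\eta^{\pm1}z_j^m,\qquad\prod_jy_j=c:=\eta^{2p-d}.$$
By analytic continuation in the $y_j$, these functions span a $d$-dimensional space $V$. For $q\ne0$, it is the space in (T2). For $q=0$, it consists of the polynomials of degree at most $d$ whose coefficient of $x^d$ is $c$ times their constant term.

The tensors are dependent exactly when a nonzero element of $V$ vanishes at $x_1,\dots,x_d$. In both cases, this means $(-1)^dc\,x_1\cdots x_d\in q^{\mathbb Z}$. □

For $q=0$ and $c=1$ the relation is explicit. Let $P(x)=\prod_r(x-x_r)$, so that $P(0)=1$. The residues of $\Phi(x)/(xP(x))$ at $0$ and $\infty$ cancel. Hence the coefficients of the relation are proportional to
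$$\frac1{x_rP'(x_r)},\qquad r=1,\dots,d. \tag{11}$$

### C. Deterministic uniqueness condition

**Theorem III.6.** *Consider (2) with pairwise inequivalent filters, nonzero weights and $R\le d-2$. If*

(a) *fewer than $d/2$ of the filters lie in any one theta family, and*

(b) *fewer than $d/2+1$ of the filters lie in any one pencil,*

*then the decomposition is unique.*

*Proof.* Take a decomposition with at most $R$ terms and merge its equivalent filters. Suppose it shares exactly $k<R$ terms with (2). Subtract the two decompositions and collect equivalent filters. This gives a relation involving $R-k$ of the original filters and at most $R-k$ others. Its length satisfies $N\le2(R-k)\le2d-4$.

By Theorem III.4, either its filters lie in a theta family and $R-k\ge d/2$, or they lie in a pencil and $R-k\ge d/2+1$. Both are excluded. □

When $d$ is large relative to $R$, one or both hypotheses hold automatically.

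**Corollary III.7.** *Consider (2) with pairwise inequivalent filters and nonzero weights. If $d\ge2R+1$, the decomposition is unique. If $d\geq4$ and $d\in\{2R-1,2R\}$, it is unique unless all $R$ filters lie in one theta family.*

For the tensor of [3] with two inputs, the criterion can be made exact.

**Corollary III.8.** *Let $d=4$, $p=2$ and $R=2$, with inequivalent FIR filters and nonzero weights. The decomposition fails to be unique if and only if the following two conditions hold.*

1. *After absorbing scalings and delays, $\mathbf h_r=\mathbf g(z)(1+\eta x_rz^m)$ with $|\eta|=1$ and $x_1,x_2$ real.*
2. *There are real $x_3,x_4$ such that $x_1,\dots,x_4$ are distinct and*
$$x_1x_2x_3x_4=1,\qquad\sum_{r=1}^2\gamma_rx_r(x_r-x_3)(x_r-x_4)=0 .$$

*Proof.* A second decomposition yields a relation with at most four terms, hence exactly four. Proposition III.5 applies, with $q=0$ because $\mathbf h_1,\mathbf h_2$ are FIR. By (11), the relation has leading coefficients proportional to $(\gamma_1,\gamma_2)$ exactly when $\gamma_1x_1P'(x_1)=\gamma_2x_2P'(x_2)$. This is the displayed equation. Conversely, such a relation gives a second decomposition with parameters $x_3,x_4$. □

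For comparison, take a real system of order $L$ with one output and two inputs. The first rank condition of [3, Prop. III.2] concerns a matrix with $2L+1$ rows and $2L+2$ columns, so it never holds. Corollary III.8 decides every such system.

Table I summarizes the ranges.

**Table I.** Number of inputs for which the order-$d$ decomposition is guaranteed to be unique.

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| All instantaneous mixtures, among instantaneous competitors | 2 | 2 | 3 | 3 | 4 | 4 |
| All convolutive mixtures (Corollary III.7) | 1 | 1 | 2 | 2 | 3 | 3 |
| Under (a) and (b) (Theorem III.6) | 1 | 2 | 3 | 4 | 5 | 6 |

## IV. Examples and Sharpness

### A. Order $2R+1$ cannot be lowered

Let $d=2R$ and take $0<x_1<\dots<x_d$ with product one. Put
$$h_r(z)=\frac{1+x_rz}{1+x_r},\qquad\lambda_r=\frac{(1+x_r)^d}{x_r|P'(x_r)|}.$$
The signs in (11) alternate, so $\sum_r(-1)^r\lambda_r\prod_jh_r(z_j)=0$ whenever $\prod_jz_j=1$. The residue calculation also covers $d=2$. Since $h_r(1)=1$, setting some $z_j=1$ gives the same identity at every lower order.

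Drive $h_r$ with a centered Poisson input of intensity $\lambda_r$. All its cumulants of order at least two equal $\lambda_r$. The odd-indexed and even-indexed filters then form two $R$-input systems with no equivalent filters in common. Their outputs have the same joint moments, at all lags, through order $2R$.

### B. Neither hypothesis of Theorem III.6 can be dropped

Take $d$ real two-tap filters satisfying Proposition III.5, and split their relation into $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$ terms. For $d\ge4$, this gives a nonunique decomposition with $R\le d-2$ that satisfies (b).

Similarly, split the Vandermonde relation among $d+2$ distinct real memoryless filters $(1,x_r)^T$. For $d\ge6$, this gives a nonunique decomposition with $R\le d-2$ that satisfies (a).

The families with $q\ne0$ include familiar filters. For $0<q<1$, the sampled Gaussian pulse $h_\tau[l]=q^{(l-\tau)^2/2}$ is proportional to $\theta_q(q^{1/2-\tau}z)$. Four such pulses, with real delays distinct modulo one, are linearly independent. By Proposition III.5, their fourth-order tensors are nevertheless dependent exactly when $\tau_1+\tau_2+\tau_3+\tau_4\in\mathbb Z$.

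### C. The bounds $2d-3$ and $d-2$ are optimal for even $d$

Let $d\ge4$ be even and consider
$$h_\varphi(z)=\cos(\tfrac\pi4+\varphi)+z+\sin(\tfrac\pi4+\varphi)\,z^2 .$$
Every entry of $\mathcal T_d(h_\varphi)-\mathcal T_d(h_{-\varphi})$ is an odd trigonometric polynomial of degree at most $d$ in $\varphi$. It vanishes at $\pi/4$ and $3\pi/4$, because $h_{\pi/4}=zh_{-\pi/4}$ and $h_{-3\pi/4}=-zh_{3\pi/4}$. It therefore has the form
$$\sin\varphi\,(\cos^2\varphi-\tfrac12)\,Q(\cos\varphi),\qquad\deg Q\le d-3 .$$
For distinct $\varphi_1,\dots,\varphi_{d-1}\in(0,\pi/6)$, divided differences give nonzero real $\gamma_r$ with
$$\sum_{r=1}^{d-1}\gamma_r\mathcal T_d(h_{\varphi_r})=\sum_{r=1}^{d-1}\gamma_r\mathcal T_d(h_{-\varphi_r}). \tag{12}$$

These $2d-2$ filters are pairwise inequivalent and have three positive taps. In a linear dependence among three delayed copies, the earliest and the latest delay must each occur twice, so all delays agree. The coefficient vectors lie on a nondegenerate conic, so any three are independent. Thus no three of the filters lie in a pencil.

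Each filter has a pair of nonreal conjugate zeros, so the filters are pairwise coprime. If two lay in a theta family, we would need $q=0$ and $m=2$, and their middle taps would vanish. Hence (12) is a relation of length $2d-2$ of neither type. It is also a nonunique decomposition with $R=d-1$ that satisfies (a) and (b).

### D. A decay assumption is needed

Band-limited counterexamples for higher-order autocorrelations are well known [12]. In our setting, let $a$ and $b$ be smooth bump functions on short arcs of $\mathbb T$ around $1$ and $i$. For $d=4$ and $p=2$, the tensor of $a+e^{i\varphi}b$ does not depend on $\varphi$, because the constraint in (3) forces $b$ and $b^*$ to occur equally often. Decay faster than every power of $|l|$ is therefore insufficient, even for one input.

## V. Conclusions

For exponentially decaying filters, memory shortens the smallest linear relation among order-$d$ cumulant tensors from $d+2$ terms to $d$. Theta families account for every relation below the instantaneous minimum, and together with pencils for every relation with at most $2d-3$ terms. This gives the optimal order $2R+1$ for identifying all $R$-input systems with inequivalent filters and nonzero input cumulants of that order. Outside explicit families, order $R+2$ suffices. Classifying the relations with $2d-2$ terms, which would settle three inputs at order four, remains open.

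## References

[1] K. S. Lii and M. Rosenblatt, "Deconvolution and estimation of transfer function phase and coefficients for nonGaussian linear processes," *Ann. Statist.*, vol. 10, 1982.

[2] G. B. Giannakis, "Cumulants: A powerful tool in signal processing," *Proc. IEEE*, vol. 75, 1987.

[3] F. Van Eeghem, M. Sørensen, and L. De Lathauwer, "Tensor decompositions with several block-Hankel factors and application in blind system identification," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] L. Tong, "Identification of multichannel MA parameters using higher-order statistics," *Signal Processing*, vol. 53, 1996.

[5] J. Liang and Z. Ding, "Blind MIMO system identification based on cumulant subspace decomposition," *IEEE Trans. Signal Process.*, vol. 51, 2003.

[6] Y. Yu and A. Petropulu, "PARAFAC-based blind estimation of possibly underdetermined convolutive MIMO systems," *IEEE Trans. Signal Process.*, vol. 56, 2008.

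[7] A. Bernardi, A. Gimigliano, and M. Idà, "Computing symmetric rank for symmetric tensors," *J. Symbolic Comput.*, vol. 46, 2011.

[8] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. Cambridge Univ. Press, 1927.

[9] V. M. Buchstaber and I. M. Krichever, "Vector addition theorems and Baker–Akhiezer functions," *Teoret. Mat. Fiz.*, vol. 94, 1993.

[10] H. W. Braden and V. M. Buchstaber, "The general analytic solution of a functional equation of addition type," *SIAM J. Math. Anal.*, vol. 28, 1997.

[11] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] J. I. Yellott and G. J. Iverson, "Uniqueness properties of higher-order autocorrelation functions," *J. Opt. Soc. Amer. A*, vol. 9, 1992.
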